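# Free-field fluctuations under decimation of Gaussian random matrices with power-law variance profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decimating a random matrix produces a two-dimensional field: the number of eigenvalues above a given level, as a function of the level and of the retained size. For real symmetric Gaussian matrices, we ask when its fluctuations converge to a Gaussian free field (GFF) in some $C^1$ coordinates covering the centre of the spectrum. For the variance profile $(jk)^{-\alpha}$ with any $\alpha>0$, the limit is Gaussian and scale invariant, but it is not a GFF. Among regular profiles, which are smooth off the diagonal and have at most a mild singularity at the origin, a GFF appears exactly when the variance depends only on $\max(j,k)$. The profile $\max(j,k)^{-2\alpha}$ gives a GFF for every $\alpha\ge0$. It is the half-plane field for $\alpha<1/2$, and the whole-plane field modulo constants for $\alpha\ge1/2$. For $\alpha>1/2$, decimation acts on it with the anomalous exponent $\delta=(\sqrt{8\alpha^2-1}-1)/2$.

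## I. Introduction

Spectra recorded at different system sizes can be compared only after a scale has been chosen. Fleig [1] recently formulated this choice as a renormalization group (RG). One discards the rows and columns of smallest variance and lets the normalization run. For Wigner matrices with variances $(jk)^{-\alpha}$, the eigenvalue densities then collapse, and the Beta function $1-2\alpha$ separates relevant, marginal and irrelevant regimes.

Collapse concerns the mean spectrum. A single decimated matrix also carries a fluctuating field in two variables, the spectral position and the retained size. In two dimensions, scale invariance usually comes with conformal invariance [2], although there are exceptions [3]. This suggests a question: *are the fluctuations at a fixed point of matrix decimation given by the conformally invariant Gaussian free field, and if not, which variance profiles produce that field?*

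For constant variance the answer is Borodin's theorem: the nested corners of a Gaussian Wigner matrix give the GFF [4]. Analogues hold for Wishart and Jacobi corners [5,6]. Relatives of the GFF arise from changing the entry moments [7], and a field in $2+1$ dimensions arises for non-Hermitian corners [8]. With a variance profile, central limit theorems are known at a single size [9,10]. We know of no earlier result that decides the two-dimensional question for a non-constant Wigner profile.

We answer it for Gaussian entries, in the sense of Definition 1 below. The ensemble of Ref. [1] has an explicit scale-invariant Gaussian limit, which is not a GFF when $\alpha>0$ (Theorems 1 and 2). Replacing $(jk)^{-\alpha}$ by $\max(j,k)^{-2\alpha}$ keeps the scaling exponent and restores the GFF. The three RG regimes then become three different conformal actions of decimation (Theorem 3). Finally, dependence on $\max(j,k)$ alone is necessary among regular profiles (Theorem 4). Thus, for each $0\le\alpha<1/2$, exactly one regular fixed point has a free-field limit, up to a constant factor.

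The use of complex characteristics as conformal coordinates comes from random tilings [11]. Related constructions of the GFF from increments along a flow appear in Refs. [12,13]. The longer derivations are given in the appendices.

## II. Ensembles and their height function

### A. Ensemble definition

A *profile* is a symmetric, positive, continuous function $s$ on $(0,\infty)^2$. Given $N$, we take independent centered Gaussian entries $X_{jk}=X_{kj}$, $j\le k$, with

$$\operatorname{Var}X_{jk}=\frac{1+\delta_{jk}}{N}\,s\Big(\frac jN,\frac kN\Big).$$

Let $X_n$ be the upper-left $n\times n$ corner. We write $n=\lfloor tN\rfloor$, so decimation decreases $t$.

A *fixed point* is a profile that is homogeneous of degree $-2\alpha$. We set $H:=1/2-\alpha$. Fleig's ensemble is the *product profile* $s(x,y)=(xy)^{-\alpha}$, with normalization $\gamma=N^{1-2\alpha}$. For $\alpha<1$ this is asymptotically his running normalization, up to a constant. We keep the same power for $\alpha\ge1$.

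A profile is *bordered* if $s(x,y)=\sigma(\max(x,y))$. It is *regular* if it is $C^1$ on $\{0<x\le y\}$ and, on each square $(0,T]^2$,

$$c\le s(x,y)\le C\max(x,y)^{-\beta}\qquad\text{for some }c,C>0,\ 0\le\beta<1 .$$

For $0\le\alpha<1/2$, multiplying $\max(x,y)^{-2\alpha}$ by any positive $C^1[0,1]$ function of $\min(x,y)/\max(x,y)$ gives a regular fixed point. The product profile is not regular for $\alpha>0$, so it needs a separate argument.

### B. Random matrix definitions

Let $\mathbb H$ be the upper half-plane. For $z\in\mathbb H$, put $\eta=\Im z$ and

$$L_n(z)=\sum_{i}\log\big(z-\lambda_i(X_n)\big),\qquad S_n(z)=L_n'(z)=\operatorname{Tr}(z-X_n)^{-1}.$$

A circle denotes centering: $\mathring Y=Y-\mathbb EY$.

For bounded continuous profiles, the eigenvalue distribution converges to a deterministic law [9,14]. By interlacing, deleting the first $\epsilon N$ rows and columns changes $S_n/N$ by $O(\epsilon/\eta)$. Hence, for every profile,

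$$G_t(z):=\lim_{N\to\infty}N^{-1}\,\mathbb ES_{\lfloor tN\rfloor}(z)$$

exists locally uniformly. It is the Stieltjes transform of a symmetric measure of mass $t$. At a fixed point, spectral collapse reads

$$G_t(z)=t^{1-H}G_1(t^{-H}z).\tag{1}$$

The *height function* $h(t,x)$ is the number of eigenvalues of $X_{\lfloor tN\rfloor}$ above $x$. As in Ref. [1], we smooth with the Cauchy kernel $P_z(x)=\eta/(\pi|x-z|^2)$:

$$h(t,z):=\int P_z(x)h(t,x)\,dx=\frac1\pi\Im L_{\lfloor tN\rfloor}(z).$$

A finite real combination $\mathcal O=\sum_i a_i\mathring h(t_i,z_i)$ is *neutral* if $\sum_i a_i=0$. Neutral observables see the field modulo one global constant.

For a planar domain $U$, let $g_U$ be its Dirichlet Green function, with singularity $-\log|p-q|$. We put $g_{\mathbb C}(p,q)=-\log|p-q|$.

**Definition 1.** Consider the following data:

- an open set $\mathcal L\subset(0,\infty)\times\mathbb R$ containing the centre line $x=0$;
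- a domain $U$ that has a Green function, or $U=\mathbb C$, in which case each time slice of $\mathcal L$ must have full measure;
- a $C^1$ embedding $\Omega:\mathcal L\to U$ and a constant $c_0>0$.

Let $\nu_{t,z}$ be the image of $\mathbf 1_{\mathcal L}(t,x)P_z(x)\,dx$ under $\Omega(t,\cdot)$, and let $\nu_{\mathcal O}=\sum_i a_i\nu_{t_i,z_i}$. The profile has a *free-field limit* if, for some such data, all integrals $\iint|g_U|\,d\nu_{t,z}\,d\nu_{t',z'}$ are finite and every neutral $\mathcal O$ converges, in law and in variance, to a centered Gaussian of variance

$$c_0\iint g_U\,d\nu_{\mathcal O}\,d\nu_{\mathcal O}.$$

We record one consequence. Define $\Psi_{\mathcal O}(t,x)=c_0\int g_U(\Omega(t,x),q)\,\nu_{\mathcal O}(dq)$ on $\mathcal L$, and $\Psi_{\mathcal O}=0$ elsewhere. By polarization, a free-field limit implies

$$\lim_N\operatorname{Cov}\big(\mathcal O,\,h(t,z)-h(1,i)\big)=\int P_z(x)\Psi_{\mathcal O}(t,x)\,dx-\text{const},\tag{2}$$

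where the constant depends only on $\mathcal O$.

## III. Wigner ensemble with the product profile

### A. Fixed-point equation and fluctuations

**Theorem 1.** *Let $s(x,y)=(xy)^{-\alpha}$ with $\alpha\ge0$. For $z\in\mathbb H$, the equation*

$$u=\int_0^t\frac{dy}{zy^\alpha-u}\tag{3}$$

*has a unique solution $u=u_t(z)$ with $\Im u<0$. Put $f_{t,z}(y)=\mathbf 1_{y\le t}/(zy^\alpha-u_t(z))$. Then $\|f_{t,z}\|_{L^2}<1$. The finite-dimensional laws and covariances of $\pi\mathring h(t,z)$ converge to those of a centered Gaussian field with covariance*

$$\log\left|\frac{1-\int f_{t,z}\,f_{t',z'}}{1-\int f_{t,z}\,\overline{f_{t',z'}}}\right|.\tag{4}$$

The proof is in Appendix A. Equation (3) gives $f_{bt,b^Hz}(by)=b^{-1/2}f_{t,z}(y)$. The limit field is therefore invariant under the RG dilations $(t,z)\mapsto(bt,b^Hz)$.

### B. Absence of a free-field limit

**Theorem 2.** *For every $\alpha>0$, the product profile has no free-field limit. This remains true if $\Omega$ is only required to be continuous and injective.*

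*Proof.* We construct covariances that violate the minimum principle.

At $(t,z,u)=(1,0,-i)$, the $u$-derivative of the difference of the two sides of Eq. (3) equals $2$. Hence $u_t(z)$ extends analytically to a neighbourhood of $(1,0)$. For real $x$, expansion gives

$$u_t(x)^2=-t-\frac{i\,t^{\alpha+1/2}}{1+\alpha}\,x+O(x^2).$$

Consequently,

$$E(t,x):=x\,\Im u_t(x)^{-2}=\frac{t^{\alpha-3/2}}{1+\alpha}\,x^2+O(x^3).\tag{5}$$

On a small disc $\mathcal N$ around $(1,0)$, the function $E$ is non-constant and attains its minimum at the centre.

For $a>0$, symmetry gives $u_1(ia)=-ip_a$ with $p_a>0$. Define

$$q_a=\int_0^1\frac{y^\alpha\,dy}{ay^\alpha+p_a},\qquad c_a=\frac{q_a}{p_a^{1+2\alpha}}.$$

Equation (3) implies $p_a^2=1-aq_a$. At $a=0$ we obtain

$$p=1,\quad q=\frac1{1+\alpha},\quad p'=-\frac1{2(1+\alpha)},\quad q'=\frac1{2(1+\alpha)^2}-\frac1{1+2\alpha}.$$

Thus $(\log c_a)'=\alpha/(1+2\alpha)\neq0$ there, and we can fix $a,a'>0$ with $c_a\ne c_{a'}$.

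For small $\epsilon$, put $r_a=(\epsilon/p_a)^2$ and $z_a=ia\,r_a^H$. By scaling,

$$f_{r_a,z_a}(r_ay)=\frac{-i\,r_a^{-1/2}}{ay^\alpha+p_a},\qquad 0<y\le1.$$

Also $f_{t,x}(y)=-1/u-xy^\alpha/u^2+O(y^{2\alpha})$, with $u=u_t(x)$. For the pair $(r_a,z_a)$, $(t,x+i0)$, the two integrals in Eq. (4) are therefore $iZ_a$ and $i\overline{Z_a}$, where

$$Z_a=\frac\epsilon u+c_a\,\epsilon^{1+2\alpha}\frac{x}{u^2}+O(\epsilon^{1+4\alpha})$$

uniformly on $\mathcal N$. The covariance (4) equals $2\Im\arctan Z_a$.

Suppose that a free-field limit exists, and shrink $\mathcal N$ so that it lies in $\mathcal L$. Take $\mathcal O=\mathring h(r_a,z_a)-\mathring h(r_{a'},z_{a'})$. The set $\Omega(\mathcal N)$ is open by invariance of domain. For small $\epsilon$ it carries no mass of $\nu_{\mathcal O}$, so $\Psi_{\mathcal O}\circ\Omega^{-1}$ is harmonic there. Letting $z\to x$ in Eq. (2) shows that

$$\Im\big(\arctan Z_a-\arctan Z_{a'}\big)=\epsilon^{1+2\alpha}\big[(c_a-c_{a'})E+o(1)\big]$$

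is harmonic in the coordinate $\Omega$. The error is uniform, so $E\circ\Omega^{-1}$ is harmonic as well. This contradicts Eq. (5). ∎

## IV. Renormalization group analysis of bordered profiles

In this section $s(x,y)=\sigma(\max(x,y))$. We assume either that $s$ is regular, or that $\sigma(t)=t^{-2\alpha}$ with $\alpha\ge1/2$.

### A. Decimation flow

Put $\kappa_n=\sigma(n/N)/N$, and let $v$ be the last column of $X_n$ without its diagonal entry. Schur's formula gives

$$L_n-L_{n-1}=\log(F_n-Q_n),\tag{6}$$

where

$$F_n=z-\kappa_nS_{n-1},\qquad Q_n=X_{nn}+v^T(z-X_{n-1})^{-1}v-\kappa_nS_{n-1}.$$

As $n/N\to t>0$, we have $Q_n\to0$ and $F_n\to z-\sigma(t)G_t$ in probability, locally uniformly in $z$. The $z$-derivative of Eq. (6) is $O(1/\eta)$ by interlacing. Summing it over $n$ and using dominated convergence gives

$$\partial_tG_t=m_t\,(1-\sigma\,\partial_zG_t),\qquad m_t(z):=\frac1{z-\sigma(t)G_t(z)}.\tag{7}$$

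Along a characteristic $\dot z=\sigma m_t(z)$, the pair $z$ and $G=G_t(z)$ solves the closed system

$$\dot z=\frac{\sigma}{z-\sigma G},\qquad \dot G=\frac1{z-\sigma G}.\tag{8}$$

Since $\Im m_t<0$ and $|m_t|\le1/\eta$, characteristics can be followed backwards from $t$ to any $r\in(0,t]$. This defines univalent maps $\Phi_{r,t}:\mathbb H\to\mathbb H$.

The imaginary axis is invariant. Writing $z=ia$ and $G=-ib$ there, we get

$$\dot a=-\frac{\sigma}{a+\sigma b},\qquad\dot b=\frac1{a+\sigma b},\qquad b(t)^2\le2\int_0^t\frac{dr}{\sigma(r)}.\tag{9}$$

The inequality follows from $b\dot b\le1/\sigma$ and $b(0+)=0$.

### B. Callan–Symanzik equation and RG regimes

We now construct univalent maps $\Omega_t:\mathbb H\to\mathbb C$ that are constant along characteristics, so that $\Omega_t=\Omega_r\circ\Phi_{r,t}$. The domains $U_t=\Omega_t(\mathbb H)$ then grow under decimation. We denote their union by $U$.

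For $\sigma=t^{-2\alpha}$, write $G=G_1$ and $m=m_1$. In the variables $w=t^{-H}z$ and $\tau=-\log t$, the backward flow is an autonomous semigroup $\varphi_\tau$ on $\mathbb H$:

$$\frac{dw}{d\tau}=V(w):=Hw-m(w).$$

Equations (1) and (7) combine into the Callan–Symanzik equation

$$VG'=(1-H)G-m,\qquad m=\frac1{w-G}.\tag{10}$$

*Relevant ($\alpha<1/2$), and all regular bordered profiles.* Here $\sigma$ is integrable at $0$, and $|\partial_zm_t|\le C/\eta^2$. The flow therefore extends to $r=0$ and remains injective. We take $\Omega_t=\Phi_{0,t}$. Every point of $\mathbb H$ can be flowed forward from time $0$ for a short time, so $U=\mathbb H$.

*Marginal ($\alpha=1/2$).* Let $\ell$ be a primitive of $G$ with $0<\Im\ell<\pi$, and put $K(w)=\ell(w)-w^2/2$. The derivative $K'=-1/m$ has negative imaginary part, so $K$ is univalent on the convex set $\mathbb H$. Since $K'V=1$, we have $K\circ\varphi_\tau=K+\tau$. We take

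$$\Omega_t(z)=K(z)+\log t .$$

Along an orbit, $\Im K$ is constant, so $\Re w\,\Im w$ is bounded. Also $\Im w$ increases. If $\Im w$ stayed bounded, the orbit would remain in a compact set, which contradicts $K\to\infty$. Hence $\Im w\to\infty$. By Koebe's quarter theorem, $U_{e^{-\tau}}$ contains the disc about $K(i)$ of radius $(\Im\varphi_\tau(i))^2/4$. Thus $U=\mathbb C$.

*Irrelevant ($\alpha>1/2$).* By Eq. (9), $G$ is bounded on the imaginary axis. Therefore $V(ia)/i$ is positive for small $a$ and negative for large $a$, and $V$ has a zero $w_*$. At this zero, Eq. (10) gives

$$w_*=\frac mH,\qquad G=\frac m{1-H},\qquad m^2=\frac{H(1-H)}{1-2H}.$$

Put $\delta=-V'(w_*)$, so that $m'(w_*)=H+\delta$. Differentiating Eq. (10) at $w_*$ gives $(\delta+1-H)(1-G')=1-2H$. Since $m'=-m^2(1-G')$, we obtain

$$(\delta+H)(\delta+1-H)=-H(1-H),\qquad\text{that is,}\qquad\delta^2+\delta=2\alpha^2-\tfrac12 .$$

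In a disc coordinate $\zeta$ centred at $w_*$, the vector field has the form $-\zeta\rho(\zeta)$ with $\rho(0)=\delta$. The Schwarz lemma gives $\Re\rho\ge0$, which selects the positive root:

$$\delta=\frac{\sqrt{8\alpha^2-1}-1}{2}.\tag{11}$$

The minimum principle now gives $\Re\rho>0$. Thus $V$ points strictly inward on every hyperbolic circle about $w_*$.

Koenigs' linearization theorem [15] supplies a univalent $K$ with $K(w_*)=0$ and $K\circ\varphi_\tau=e^{-\delta\tau}K$. We take

$$\Omega_t(z)=t^{-\delta}K(t^{-H}z).$$

Since $K(\mathbb H)$ is a neighbourhood of $0$, again $U=\mathbb C$.

### C. Free-field limit

**Theorem 3.** *Let $s$ be a regular bordered profile, or let $s=\max(x,y)^{-2\alpha}$ with any $\alpha\ge0$. Then $s$ has a free-field limit, with $U$ as above, $c_0=\pi^{-2}$, and $\Omega(t,x)=\Omega_t(x+i0)$. For regular profiles, neutrality is not needed.*

*For the power law and fixed $z\in\mathbb H$, the three regimes are as follows.*

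| Regime | $U$ | Action of $(t,x)\mapsto(bt,b^Hx)$ | $\pi^2\operatorname{Var}h(1,z)$ |
|---|---|---|---|
| $\alpha<1/2$ | $\mathbb H$ | $\Omega\mapsto b^{1/2-\alpha}\,\Omega$ | converges |
| $\alpha=1/2$ | $\mathbb C$ | $\Omega\mapsto\Omega+\log b$ | $\sim\log\log N$ |
| $\alpha>1/2$ | $\mathbb C$ | $\Omega\mapsto b^{-\delta}\,\Omega$ | $\sim\delta\log N$ |

The actions on $\Omega$ follow from the constructions above. Appendix B proves the variance asymptotics and shows that $\pi\mathring h$ has a Gaussian limit with covariance

$$g_U(p,q)-g_{U_t}(p,q),\qquad p=\Omega_t(z),\quad q=\Omega_{t'}(z'),\quad t\le t'.\tag{12}$$

This expression is extended continuously to $p=q$, and it applies to neutral observables when $U=\mathbb C$. Appendix C identifies it with the covariance in Definition 1.

As a check, take $\alpha=0$. Then $\Omega_t=1/m_t$, so $z=\Omega_t+t/\Omega_t$ and $\Omega(t,x)=x/2+i\sqrt{t-x^2/4}$. This is Borodin's coordinate, and Eqs. (4) and (12) agree.

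## V. Uniqueness of the free-field fixed point

**Theorem 4.** *A regular profile has a free-field limit if and only if it is bordered. In particular, for $0\le\alpha<1/2$, the only regular fixed points of degree $-2\alpha$ with a free-field limit are the constant multiples of $\max(x,y)^{-2\alpha}$.*

*Proof.* Sufficiency is Theorem 3. For necessity, we build an observable that probes the field near a single point, and test it against an exact identity for $\operatorname{Tr}X_n^3$.

*Step 1: bounds.* For $n\le TN$, the Gaussian Poincaré inequality and $s(x,y)\le Cx^{-\beta}$ give

$$\operatorname{Var}\operatorname{Tr}f(X_n)\le\frac2N\,\mathbb E\sum_{j,k}s\big(\tfrac jN,\tfrac kN\big)\,\big(f'(X_n)_{jk}\big)^2\le C\,\mathbb E\|f'(X_n)\|^2.\tag{13}$$

By Theorem 1.1 of Ref. [16],

$$\mathbb E\|X_n\|\le C\max_j\Big(\sum_k\operatorname{Var}X_{jk}\Big)^{1/2}+C\max_{j,k}\big(\operatorname{Var}X_{jk}\cdot\log n\big)^{1/2}=O(1).$$

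Gaussian concentration then bounds every moment of $\|X_n\|$.

*Step 2: a local probe.* Assume a free-field limit and fix $t_0<r<r'$. Let $\phi\ge0$ be a smooth bump at $\Omega(t_0,0)$, whose support is so small that it corresponds to times below $r$. Let $\psi(t,x)\,dt\,dx$ be the pull-back of the measure $-\Delta\phi\,d^2p/(2\pi)$. Then $\psi$ is continuous, compactly supported and of integral zero. By Eq. (13), the variable

$$B=\iint\psi(t,x)\,\mathring h(t,x)\,dt\,dx$$

has bounded variance.

Consider the functions $\chi$ for which $(1+x^2)\chi$ is continuous on $\mathbb R\cup\{\infty\}$, with the norm $\sup(1+x^2)|\chi|$. The kernels $P_z$ span a dense subspace, because a measure on the circle is determined by its Poisson integral. By Eq. (13), relation (2) therefore extends to

$$\lim_N\operatorname{Cov}\Big(\mathcal O,\int\chi(x)\,[h(t,x)-h(1,i)]\,dx\Big)=\int\chi(x)\,[\Psi_{\mathcal O}(t,x)-\text{const}]\,dx .$$

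Take $\chi=\psi(t,\cdot)$ and integrate over $t$. The reference terms cancel because $\iint\psi=0$. The Green potential of $-\Delta\phi/(2\pi)$ is $\phi$, so

$$\lim_N\operatorname{Cov}(\mathcal O,B)=c_0\int\phi\,d\nu_{\mathcal O}.\tag{14}$$

*Step 3: polynomial observables.* Let $k\in\{0,2\}$. Choose $\chi=\sum_{l=1}^3a_lP_{il}$ with $\sum a_l=0$ and $\chi(x)=x^k+O(x^4)$. This is possible because the vectors $(1,l^{-1},l^{-3})$ are linearly independent.

The function $M^k\chi(x/M)$ defines a neutral observable, and it differs from $x^k$ by at most $CM^{k-4}x^4$. Letting $M\to\infty$ in Eq. (14), with Eq. (13) controlling the error, gives

$$\lim_N\operatorname{Cov}\big(\operatorname{Tr}X_{\lfloor tN\rfloor}^{k+1},B\big)=c_0(k+1)\int x^k\phi(\Omega(t,x))\,dx .\tag{15}$$

Denote the right-hand side for $k=0$ by $J(t)$. This function is continuous, non-negative, nonzero and supported near $t_0$.

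*Step 4: the cubic identity.* Put $n=\lfloor rN\rfloor$ and $n'=\lfloor r'N\rfloor$. Expanding $X_{n'}$ in blocks gives

$$\mathbb E\big[\operatorname{Tr}X_{n'}^3\mid X_n\big]-\operatorname{Tr}X_n^3=3\sum_{j\le n}d_jX_{jj},\qquad d_j=\sum_{n<k\le n'}\operatorname{Var}X_{jk}.$$

Take the covariance with $B$, which is a function of $X_n$. The left-hand side tends to zero by Eq. (15).

On the right, the $d_j$ are bounded, so the terms with $j\le\epsilon N$ contribute $O(\epsilon^{(1-\beta)/2})$. For the other terms, $d_j=d(j/N)+o(1)$ uniformly, where $d(t)=\int_r^{r'}s(t,y)\,dy$. Since $X_{jj}=\operatorname{Tr}X_j-\operatorname{Tr}X_{j-1}$, summation by parts and dominated convergence yield

$$\int d'(t)J(t)\,dt=0 .$$

Shrinking the bump gives $d'(t_0)=0$. As $t_0<r<r'$ were arbitrary, $\partial_xs(x,y)=0$ whenever $x<y$. ∎

## VI. Discussion

The Beta function does not determine the fluctuations along the RG flow. The profiles $(jk)^{-\alpha}$ and $\max(j,k)^{-2\alpha}$ collapse with the same exponent, but for $\alpha>0$ only the second gives a free field.

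They also differ at marginality. For the product profile, the smoothed eigenvalue count has bounded variance for every $\alpha$. For the bordered profile, a divergent constant mode appears at $\alpha=1/2$. Beyond that point, its variance measures $\delta$.

Our results concern Gaussian entries and finite-dimensional laws at fixed smoothing width. Uniqueness is proved for regular profiles only. Whether the bordered fixed point is also the only one with a free-field limit for $\alpha\ge1/2$ remains open. We have not treated the Wishart ensemble of Ref. [1].

## Appendix A: Central limit theorem for the product profile

Write $X_n=A^{-1/2}W_nA^{-1/2}$, where $A=\operatorname{diag}((j/N)^\alpha)$ and $W$ has constant profile $1$. Then

$$dL_n=-\operatorname{Tr}(R\,dW_n),\qquad R=(zA-W_n)^{-1}.$$

We abbreviate $\langle\cdot\rangle=N^{-1}\operatorname{Tr}$. Constants may depend on $t$, $z$ and $\alpha$.

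### 1. A uniform resolvent bound

The singular values of an $n_1\times n_2$ standard Gaussian matrix, $n_1\ge n_2$, lie within $\sqrt{n_2}+y$ of $\sqrt{n_1}$, except with probability at most $2e^{-y^2/2}$ [17]. Apply this to the lower-left block of $W_n$. With probability $1-O(e^{-cN})$, we have $\|W_n\|\le C$, and $\|W_n\xi\|\ge c\|\xi\|$ for every $\xi$ supported on the first $\lfloor n/4\rfloor$ coordinates.

On this event, let $\xi$ be a unit vector with $e:=\|(zA-W_n)\xi\|\le1$. Split it as $\xi_1+\xi_2$, with $\xi_1$ supported on those coordinates. Taking imaginary parts gives $\eta\,\xi^*A\xi\le e$. Hence $\|A\xi\|$, $\|\xi_2\|$ and $\|W_n\xi\|$ are $O(\sqrt e)$. So are $\|W_n\xi_1\|$ and $\|\xi_1\|$. This forces $e\ge c$, so $\|R\|\le C$.

Off this event, $\|R\|\le N^\alpha/\eta$. All moments of $\|R\|$ are therefore bounded. By the Poincaré inequality, the normalized traces below have variance $O(N^{-2})$.

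### 2. One resolvent

Put $u_N=\mathbb E\langle R\rangle$. Then

$$-\Im u_N=\eta\,\mathbb E\langle R^*AR\rangle\ge\eta\,\langle A\rangle\,\mathbb E\|zA-W_n\|^{-2}\ge c,$$

so $\Gamma=(zA-u_N)^{-1}$ is bounded. Gaussian integration by parts gives $\mathbb E[W_nR]=\mathbb E[\langle R\rangle R+R^2/N]$. Hence $\|\mathbb ER-\Gamma\|=O(1/N)$, and every limit point of $u_N$ solves Eq. (3).

For any solution with $\Im u<0$, the imaginary part of Eq. (3) reads

$$|\Im u|=\int_0^t\big(\eta y^\alpha+|\Im u|\big)\,|f|^2\,dy,$$

so $\|f\|_{L^2}<1$. Two solutions satisfy $u-\tilde u=(u-\tilde u)\int f\tilde f$, and hence coincide.

### 3. Two resolvents and Gaussianity

Let $W^\theta=\theta W+\sqrt{1-\theta^2}\,\widetilde W$, where $\widetilde W$ is an independent copy. Let $R^\theta$ be built from $W^\theta$ at $(t',z')$, with $z'$ in either half-plane. We pad matrices with zeros and set $f_{t,\bar z}=\overline{f_{t,z}}$.

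Insert $R=\Gamma+\Gamma(W_n-u_N)R$ into $\mathbb E\langle RR^\theta\rangle$ and integrate by parts. The derivative of $R$ cancels the $u_N$ term up to $O(1/N)$. The derivative of $R^\theta$ leaves

$$\mathbb E\langle RR^\theta\rangle=\mathbb E\langle\Gamma R^\theta\rangle\big(1+\theta\,\mathbb E\langle RR^\theta\rangle\big)+O(1/N).$$

Thus $\langle RR^\theta\rangle\to I/(1-\theta I)$ in $L^2$, uniformly in $\theta\in[0,1]$, where $I=\int f_{t,z}f_{t',z'}$.

We finish by Gaussian interpolation, as in Ref. [10]. With gradients taken in the standardized entries,

$$\operatorname{Cov}(Y_1,Y_2)=\int_0^1\mathbb E\big[\nabla Y_1(W)\cdot\nabla Y_2(W^\theta)\big]\,d\theta .$$

For two log-determinants the scalar product is $2\langle RR^\theta\rangle$. Their bilinear covariance therefore tends to $-2\log(1-I)$. Taking imaginary parts of the two variables gives Eq. (4).

Now let $Y$ be a real combination of centered heights, with limiting variance $\Sigma$. Applying the identity to $e^{i\lambda Y}$ and $Y$ gives

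$$\partial_\lambda\mathbb Ee^{i\lambda Y}=-\lambda\Sigma\,\mathbb Ee^{i\lambda Y}+o(1),$$

locally uniformly in $\lambda$. This proves Theorem 1. ∎

## Appendix B: Fluctuations along the decimation flow

Define the discrete decimation step by

$$\hat m_n=1/\mathbb EF_n,\qquad D_n(z)=z-\kappa_n\hat m_n(z).$$

It is a holomorphic self-map of $\mathbb H$ that increases imaginary parts. The *trajectory* of $(n,z)$ is $z_n=z$, $z_{k-1}=D_k(z_k)$. We write $\varepsilon=\kappa_n/\eta^2$, and $\eta_k,\varepsilon_k$ for the values along the trajectory.

For $k\ge rN$, this recursion is an Euler scheme for the characteristics. Hence $z_{\lfloor rN\rfloor}\to\Phi_{r,t}(z)$ when $n=\lfloor tN\rfloor$.

### 1. Control of trajectories

A *good family* is a set of pairs $(n,z)$ with $1\le n\le TN$ such that:

- $\eta\ge c$, if the profile is regular or $\alpha=1/2$;
- $(n/N)^{-H}z$ lies in a fixed compact subset of $\mathbb H$, if $\alpha>1/2$.

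On a good family, $\varepsilon\le C/n$.

Trajectories starting in a good family remain in a possibly larger one. In the first case this is clear. In the second, $w_k=(k/N)^{-H}z_k$ evolves by self-maps of $\mathbb H$ that do not depend on $N$ and satisfy

$$w_{k-1}=w_k+\frac{V(w_k)+o(1)}k\qquad(k\to\infty)$$

locally uniformly. Since $V$ points strictly inward, each closed hyperbolic ball about $w_*$ is preserved for all sufficiently large $k$. The finitely many remaining maps send compact sets to compact sets.

All estimates below are uniform on good families. We enlarge the family when applying Cauchy's formula on a disc of radius $\eta/2$. Random errors $O(\cdot)$ are measured in $L^p$, for any fixed $p$.

### 2. One decimation step

Resampling one row changes $S_n$ by $O(1/\eta)$. The bounded-difference inequality therefore gives $\eta\mathring S_n=O(\sqrt n)$. In particular, $\mathring F_n/\eta=O(\varepsilon^{1/2})$.

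Let $\mathbb E_{n-1}$ denote conditioning on $X_{n-1}$. Then $\mathbb E_{n-1}Q_n=0$, and Wick's formula gives, for non-real $z,z'$,

$$\mathbb E_{n-1}Q_n(z)Q_n(z')=2\kappa_n\frac{F_n(z)-F_n(z')}{z-z'}.\tag{B1}$$

Conditionally, $Q_n$ is a Gaussian polynomial of degree two. Hence $Q_n/\eta=O(\varepsilon^{1/2})$.

The numbers $F_n$, $F_n-Q_n$ and $\mathbb EF_n$ all have imaginary part at least $\eta$. We may therefore Taylor expand Eq. (6) along the segments joining them. With $Y_n=\hat m_nQ_n$, this gives

$$M_n:=L_n-\mathbb E_{n-1}L_n=-Y_n+O(\varepsilon),$$

$$\mathbb E_{n-1}L_n-L_{n-1}=\log F_n+\kappa_n(1/F_n)'+O(\varepsilon^{3/2}).$$

By Cauchy's formula, $\kappa_n(1/F_n)'=\kappa_n\hat m_n'+O(\varepsilon^{3/2})$. Moreover,

$$\log F_n=\log\mathbb EF_n-\kappa_n\hat m_n\mathring S_{n-1}+O\big(\varepsilon^2|\eta\mathring S_{n-1}|^2\big),$$

$$\mathring L_{n-1}\circ D_n=\mathring L_{n-1}-\kappa_n\hat m_n\mathring S_{n-1}+O(\varepsilon^2\sqrt n).$$

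After centering, we obtain

$$\mathring L_n=\mathring L_{n-1}\circ D_n+M_n+\mathcal R_n,\qquad\|\mathcal R_n\|_p\le C\varepsilon^{3/2}+C\varepsilon^2\|\eta\mathring S_{n-1}\|_{2p}^2.\tag{B2}$$

### 3. Iteration

The bound $\eta\mathring S_n=O(\sqrt n)$ gives $\mathcal R_n=O(\varepsilon)$. Iterating Eq. (B2) down to $L_0=0$ and applying Burkholder's inequality gives

$$\|\mathring L_n\|_p\le C\Big(\sum_{k\le n}\varepsilon_k\Big)^{1/2}+C\sum_{k\le n}\varepsilon_k\le C\log(n+1).\tag{B3}$$

Cauchy's formula now improves the initial bound to $\eta\mathring S_n=O(\log(n+1))$. Returning to Eq. (B2), we find $\mathcal R_n=O(\varepsilon^{3/2})$. The variables $M_k+Y_k$ are martingale differences of size $O(1/k)$. Therefore, for $0\le l<n$,

$$\mathring L_n(z)=\mathring L_l(z_l)-\sum_{l<k\le n}Y_k(z_k)+O\big((l+1)^{-1/2}\big).\tag{B4}$$

By Eq. (B1),

$$\mathbb EY_k(z)Y_k(z')=-2\kappa_k\frac{\hat m_k(z)-\hat m_k(z')}{z-z'}.\tag{B5}$$

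We also need the uniform estimate

$$\|\eta\mathring S_n(z)\|_2\le C.\tag{B6}$$

Equation (B5) gives $\mathbb E|Y_k|^2=2a$, where $a=\Im D_k/\eta-1\ge0$. The derivatives of $a$ of order $j\le2$ are $O(\varepsilon/\eta^j)$. Applying $\partial\bar\partial$ and comparing $a$ with $\log(1+a)$ yields

$$\mathbb E|Y_k'|^2=\frac12\Big(\frac1{\eta^2}-\frac{|D_k'|^2}{(\Im D_k)^2}\Big)+O\Big(\frac{\varepsilon^2}{\eta^2}\Big).$$

Evaluate this at $z_k$, multiply by $|\partial z_k/\partial z|^2$, and sum over $k$. The main terms telescope to at most $1/(2\eta^2)$. The errors sum to $O(\eta^{-2})$, because $|\partial z_k/\partial z|/\eta_k\le1/\eta$ by the Schwarz–Pick lemma. Differentiating Eq. (B4) with $l=0$ proves Eq. (B6).

### 4. Gaussian limit

Fix a small $r>0$ and take $l=\lfloor rN\rfloor$. For $k>l$, the increments $Y_k$ have fourth moments $O(N^{-2})$. By Eq. (B1), their conditional covariances differ from Eq. (B5) by $O(N^{-3/2})$. The martingale central limit theorem therefore applies jointly to the sums in Eq. (B4).

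For two characteristics ending at $(t,z)$ and $(t',z')$, with $t\le t'$, the bilinear covariance tends to

$$-2\int_r^t\frac{\dot z(y)-\dot z'(y)}{z(y)-z'(y)}\,dy=2\log\frac{z(r)-z'(r)}{z(t)-z'(t)}.$$

The same formula holds with $z'$ conjugated. Since $g_{\mathbb H}(z,z')=\log|(z-\bar z')/(z-z')|$, the imaginary parts have limiting covariance

$$g_{\mathbb H}(z(r),z'(r))-g_{\mathbb H}(z(t),z'(t))=g_{U_r}(p,q)-g_{U_t}(p,q).$$

It remains to let $r\to0$.

For regular profiles, $\sum_{k\le l}\varepsilon_k\le Cr^{1-\beta}$. By Eq. (B3), the term $\mathring L_l(z_l)$ is negligible in $L^2$. Since $U_r\uparrow\mathbb H$, Eq. (12) follows.

For $\alpha\ge1/2$, the simply connected domains $U_r$ increase to $\mathbb C$. The hyperbolic distance between fixed points $p,q$ in $U_r$ then tends to zero. It equals the distance between $z(r)$ and $z'(r)$ in $\mathbb H$. Integrating Eq. (B6) along geodesics shows that neutral combinations of the terms $\mathring L_l(z_l)$ vanish in $L^2$, as $N\to\infty$ and then $r\to0$.

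Finally, Koebe's distortion theorem gives

$$g_{U_r}(p,q)=C_r-\log|p-q|+o(1)$$

locally uniformly, where $e^{C_r}$ is the conformal radius of $U_r$ at $0$. The constant $C_r$ cancels in neutral observables. This proves Eq. (12).

### 5. The constant mode

By Eqs. (B4) and (B5), $\pi\mathring h(1,z)$ differs by $O(1)$ in $L^2$ from a variable of variance

$$\sum_{k\le N}\kappa_k\Big(\Re\hat m_k'(z_k)-\frac{\Im\hat m_k(z_k)}{\eta_k}\Big).\tag{B7}$$

Every summand is $O(1/k)$.

Let $\alpha>1/2$, and take any small hyperbolic ball about $w_*$. For small $r$ and large $N$, the trajectory lies in this ball at $k=\lfloor rN\rfloor$. By subsection 1, it stays there until $k$ reaches a fixed $k_0$. At $w_*$ we have $m'-\Im m/\Im w=\delta$. The sum (B7) is therefore $(\delta+o(1))\log N$.

Let $\alpha=1/2$. Then $\kappa_k=1/k$, and for large $\eta$, uniformly in $k$,

$$\hat m_k=z^{-1}\big(1+O(\eta^{-2})\big),\qquad\hat m_k'=-z^{-2}\big(1+O(\eta^{-2})\big).$$

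Since $\Im\varphi_\tau(z)\to\infty$ and $\eta_k$ is monotone, $\eta_k\to\infty$ as $N/k\to\infty$. Thus $z_{k-1}^2-z_k^2=-(2+o(1))/k$, and $z_k^2\sim-2\log(N/k)$. The summand in Eq. (B7) is then asymptotic to $1/(k\log(N/k))$, so the sum is asymptotic to $\log\log N$.

## Appendix C: Boundary values and the Green function

### 1. The coordinate map

For $p\in U$, choose $r$ with $p\in U_r$. Solve the system (8) forward from $z_p(r)=\Omega_r^{-1}(p)$ and $G(r)=G_r(z_p(r))$. Let $t_*(p)\in(0,\infty]$ be the first time at which $z_p$ is real. Before that time the solution is a characteristic. Hence $U_t=\{t_*>t\}$, and $z_p(t)=\Omega_t^{-1}(p)$ on this set.

Along the solution $\Im G$ decreases, so $\Im(z-\sigma G)\ge\sigma|\Im G(r)|>0$ up to time $t_*$. If $t_*$ is finite, the solution therefore continues beyond it and crosses the real axis transversally. It follows that $t_*$ is continuous on $U$ and $C^1$ where finite. The map

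$$\Theta(p)=\big(t_*(p),\,z_p(t_*(p))\big)$$

is thus $C^1$ on the open set $\{t_*<\infty\}$.

Suppose $\Theta(p)=(t,x)$. The function $q\mapsto z_q(t)$ is holomorphic near $p$, and there it lies in $\mathbb H$ exactly when $q\in U_t$. It is not locally constant. Indeed, the points of $\{t_*=t\}$ where it is locally constant form an open set. This set is also closed in $U$ by the identity theorem, and it misses $U_t$. Since $U$ is connected, the set is empty.

The derivative of $q\mapsto z_q(t)$ at $p$ is then nonzero, since otherwise the function would not be injective on $U_t$. Its local inverse extends $\Omega_t$ across $x$, with $\Omega_t(x)=p$. Hence $\Theta$ is injective and has a non-degenerate differential. We define $\mathcal L$ as its image and put $\Omega=\Theta^{-1}$.

Conversely, suppose that $\Omega_t(x+i0)$ exists and equals $p\in U$. Continuity gives $t_*(p)\ge t$ and $z_p(t)=x$, so $\Theta(p)=(t,x)$. A univalent function has finite boundary values almost everywhere. Thus, if $U=\mathbb C$, each slice of $\mathcal L$ has full measure. If $U=\mathbb H$, almost every boundary value off $\mathcal L$ is real, and $g_{\mathbb H}$ vanishes there.

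To see that $(t,0)\in\mathcal L$, follow Eq. (9) backwards from $a(t)=y$. The function $b$ is bounded uniformly in $y$, and

$$a(t/2)\ge\int_{t/2}^t\frac{\sigma(r)\,dr}{a(t/2)+\sigma(r)b(r)}.$$

Therefore $a(t/2)$ decreases to a positive limit $a_0$ as $y\downarrow0$. Hence $\Omega_t(i0)=\Omega_{t/2}(ia_0)\in U$.

### 2. Identification of the covariance

A univalent function on the disc belongs to the Hardy spaces of exponent below $1/2$ and has no singular inner factor (Ref. [18], Theorems 3.16 and 3.17). Applied to $\Omega_t-q$, this gives the Poisson–Jensen formula

$$\int P_z(x)\log|\Omega_t(x)-q|\,dx=\log|\Omega_t(z)-q|+g_{U_t}(\Omega_t(z),q)$$

for every $q\in\mathbb C$, where $g_{U_t}=0$ if $q\notin U_t$. When $U=\mathbb H$, we apply it to $\bar q$ as well. In both cases,

$$\int g_U(\cdot,q)\,d\nu_{t,z}=g_U(\Omega_t(z),q)-g_{U_t}(\Omega_t(z),q),\qquad q\in U.\tag{C1}$$

Let $t\le t'$. The measure $\nu_{t,z}$ is carried by $\{t_*=t\}$, which is disjoint from $U_{t'}$. Applying Eq. (C1) first at time $t'$ and then at time $t$ shows that $\iint g_U\,d\nu_{t,z}\,d\nu_{t',z'}$ equals Eq. (12).

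This integral converges absolutely. For $U=\mathbb H$, the kernel is non-negative. For $U=\mathbb C$, its negative part is at most $\log(1+|p|)+\log(1+|q|)$, which is integrable by the Hardy space bound. Tonelli's theorem then handles the positive part. This completes the proof of Theorem 3. ∎

## References

[1] P. Fleig, *Renormalization group for spectral collapse in random matrices with power-law variance profiles*, arXiv:2512.13883.

[2] J. Polchinski, *Scale and conformal invariance in quantum field theory*, Nucl. Phys. B **303**, 226 (1988).

[3] V. Riva and J. Cardy, *Scale and conformal invariance in field theory: a physical counterexample*, Phys. Lett. B **622**, 339 (2005).

[4] A. Borodin, *CLT for spectra of submatrices of Wigner random matrices*, Mosc. Math. J. **14**, 29 (2014).

[5] I. Dumitriu and E. Paquette, *Spectra of overlapping Wishart matrices and the Gaussian free field*, Random Matrices Theory Appl. **7** (2018).

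[6] A. Borodin and V. Gorin, *General β-Jacobi corners process and the Gaussian free field*, Commun. Pure Appl. Math. **68**, 1774 (2015).

[7] G. Raposo, *Interpolation of Gaussian free fields via random matrices*, arXiv:2609.20707.

[8] G. Cipolloni, L. Erdős, and O. Kolupaiev, *The non-Hermitian minor process*, arXiv:2605.21265.

[9] G. W. Anderson and O. Zeitouni, *A CLT for a band matrix model*, Probab. Theory Relat. Fields **134**, 283 (2006).

[10] S. Chatterjee, *Fluctuations of eigenvalues and second order Poincaré inequalities*, Probab. Theory Relat. Fields **143**, 1 (2009).

[11] R. Kenyon and A. Okounkov, *Limit shapes and the complex Burgers equation*, Acta Math. **199**, 263 (2007).

[12] V. Gorin and J. Huang, *Dynamical loop equation*, Ann. Probab. **52** (2024).

[13] H. Hedenmalm and P. J. Nieminen, *The Gaussian free field and Hadamard's variational formula*, Probab. Theory Relat. Fields **159**, 61 (2014).

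[14] D. Shlyakhtenko, *Random Gaussian band matrices and freeness with amalgamation*, Int. Math. Res. Not. **1996**, 1013.

[15] F. Bracci, M. D. Contreras, and S. Díaz-Madrigal, *Continuous Semigroups of Holomorphic Self-maps of the Unit Disc* (Springer, 2020).

[16] A. S. Bandeira and R. van Handel, *Sharp nonasymptotic bounds on the norm of random matrices with independent entries*, Ann. Probab. **44**, 2479 (2016).

[17] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in *Handbook of the Geometry of Banach Spaces*, Vol. I (North-Holland, 2001).

[18] P. L. Duren, *Theory of $H^p$ Spaces* (Academic Press, 1970).
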